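# Worst-Case Iteration Counts of ADMM for Nonnegative Wavelet-Regularized Least Squares: An Exponential Gap between Haar and All Other Finite Orthonormal Filters

Claude

*Autonomous unpublished manuscript*

The alternating direction method of multipliers (ADMM) has been proposed for positron emission tomography (PET) reconstruction with an $L_1$-norm wavelet penalty and a nonnegativity constraint. We determine what the constraint costs in the worst case. We consider ADMM with a fixed penalty and an exact or fixed-metric proximal image update. The image has $N$ pixels, and the transform is periodic, separable, and orthonormal, with a finite filter and $\ell$ levels. The weighted normal matrix is nonsingular, with condition number $\kappa$. After optimal tuning, the worst-case number of iterations needed to halve the step length has order $4^\ell$, up to factors of $\sqrt\kappa$, for the Haar filter and its two-tap variants. For every other filter and large $N$, it is at least $e^{cN}/\sqrt\kappa$. It is at most $e^{CN}\sqrt\kappa$ when the filter is algebraic, as all Daubechies filters are. For non-Haar filters and fixed $\ell$, we also show that from any fixed initial point the worst-case image error decays no faster than $t^{-1/2}$ for exponentially many iterations $t$.

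## 1. Introduction

Penalized weighted least squares is a standard formulation of PET reconstruction [1]. With an $L_1$-norm penalty it reads

$$\min_{X\ge0}\ F(X)+\beta\|RX\|_1,\qquad F(X)=\|PX+S-Y\|_\Sigma^2. \tag{1}$$

Here $X$ is an image with $N=n^2$ pixels, $P\ge0$ is the system matrix, $Y\ge0$ holds the projections, and $S\ge0$ estimates scatter and random events. The weight $\Sigma$ is positive and diagonal, and $\beta>0$.

Teng, Sun, Guo, and Kang [2] apply ADMM [3] to (1) and propose it for total variation and wavelet penalties. They identify the nonnegative image update as the difficult step. They derive a multiplicative EM-type rule for it and prove that, from a positive start, the rule converges to the solution of the strictly convex subproblem. We ask how fast the method can be for wavelets once this subproblem is solved perfectly.

*Algorithm 1* (ADMM). Given $\rho>0$ and a symmetric matrix $Q\succeq0$, repeat:

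1. $V_i^{t+1}=(|(RX^t+\mu^t)_i|-\beta/\rho)_+\operatorname{sgn}(RX^t+\mu^t)_i$;
2. $X^{t+1}=\arg\min_{X\ge0}F(X)+\frac\rho2\|RX-V^{t+1}+\mu^t\|^2+\frac12\|X-X^t\|_Q^2$;
3. $\mu^{t+1}=\mu^t+RX^{t+1}-V^{t+1}$.

The case $Q=0$ is the greedy algorithm of [2] with its inner loop run to convergence. The choice $Q=\mathrm{Id}/\alpha-2P^T\Sigma P-\rho R^TR\succeq0$ gives one projected Landweber step of size $\alpha$.

If nonnegativity is dropped and $R$ has orthonormal rows, tuned ADMM gains a constant factor every $O(\sqrt\kappa)$ iterations, where $\kappa$ is the condition number of $P^T\Sigma P$ [4]. Neither the wavelet nor the image size matters. With the constraint, convergence is still linear [5], but the rate involves a Hoffman constant [6]. Restarted methods improve the dependence on such constants [7, 8]. Explicit estimates of them have been obtained for submodular problems, including graph cuts [9], and for sparse polyhedral regularizers [10].

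Sublinear lower bounds for ADMM are known from examples in infinite dimension [11] and from instances designed for a given horizon [12]. In (1), however, the scanner and the transform are fixed, and only the data vary. We know of no earlier determination of the worst-case rate for wavelets under a nonnegativity constraint.

In this paper we prove the following dichotomy for $P$ of full column rank and large $N$. The table suppresses factors of $\sqrt\kappa$, and $\ell$ is the number of levels.

| Problem | Iterations per halving, best penalty |
|---|---|
| Any filter, no constraint [4] | $O(1)$ |
| Haar type, $X\ge0$ | $\Theta(4^\ell)$, hence $O(N)$ |
| Any other filter, $X\ge0$ | $e^{\Omega(N)}$ |
| Any other algebraic filter, $X\ge0$ | $e^{\Theta(N)}$ |

The main construction is a pattern of zero pixels and zero wavelet coefficients that winds through the image and forces geometric growth along its whole length.

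Several ingredients are borrowed. The argument that singles out Haar is the one that rules out symmetric orthonormal wavelets [13, 14]. The upper bound in Lemma A.1 is a standard estimate of Hoffman constants [15], and Lemma A.3 perturbs the usual ADMM contraction inequality [16]. The upper bound in Lemma A.4 parallels results for the heavy ball method under quadratic growth [17]. We include proofs of all of these.

## 2. Methodology

Throughout, $P$ has full column rank. Write $\nabla F(X)=HX-b$, where $H=2P^T\Sigma P$ and $b=2P^T\Sigma(Y-S)$. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $H$, so that $\kappa=\lambda_+/\lambda_-$. Every $b$ arises from nonnegative data: take $Y-S=PH^{-1}b$. As in [2], entries of $S$ may exceed those of $Y$.

A *filter* is a finitely supported real sequence $h$ with

$$\sum_jh_jh_{j+2k}=\delta_{k0},\qquad \sum_jh_j=\sqrt2 .$$

Put $g_j=(-1)^jh_{1-j}$. The filter has *Haar type* if it has only two nonzero entries. The matrix $R$ is the periodic separable wavelet transform with $\ell\ge1$ levels, where $2^\ell$ divides $n$. The coarsest scaling rows may be kept or omitted. In either case, $R$ has orthonormal rows, and these include every tensor product of an even shift of $g$ or $h$ with an even shift of $g$.

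Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $h$.

*2.1. Measures of Speed.* Put $p=\rho\mu$, $Z=(X,p)$, and $B=Q+\rho R^TR$. The natural seminorm and step length of ADMM are

$$\|Z\|_*^2=\|X\|_B^2+\|p\|^2/\rho,\qquad r_t=\|Z^{t+1}-Z^t\|_* .$$

The sequence $r_t$ is nonincreasing by Lemma A.3.

*Definition 2* (halving time). $\tau(\rho,Q)$ is the least integer $T\ge1$ such that $r_{t+T}\le r_t/2$ for all data, all initial points, and all $t$.

*Definition 3* (Hoffman constant). Let $\mathcal K=\{q:\|q\|_\infty\le\beta\}$ and $\Pi(v)=\{q\in\mathcal K:R^Tq\ge v\}$. Then $\chi$ is the least number such that

$$\operatorname{dist}(p,\Pi(v))\le\chi\,\|(v-R^Tp)_+\|$$

whenever $p\in\mathcal K$ and $\Pi(v)\ne\emptyset$.

By scaling, $\chi$ depends only on $R$. Lemma A.1 provides the following test. If $U\ge0$ is supported on a pixel set $I$, $w$ is supported on a row set $J$, and $w^TRU>0$, then

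$$\chi\ \ge\ \frac{w^TRU}{\|(RU)_J\|\,\|(R^Tw)_I\|}. \tag{2}$$

In the rest of this section, $h$ is not of Haar type, and we construct $U$ and $w$.

*2.2. Normal Form of the Filter.* Orthonormality says that the squared moduli of the two polyphase components of $h$ sum to one on the unit circle. Their values at $1$ sum to $\sqrt2$, so both values equal $1/\sqrt2$. In particular, $\sum_jg_j=0$.

Let $a(z)=\sum a_jz^j$ and $a'(z)=\sum a'_jz^j$ be the polyphase components of $g$, shifted to have nonzero constant terms. Neither vanishes at $1$. Since $|a|^2+|a'|^2=1$ on the circle, they have a common degree $d\ge1$, and

$$a_0a_d=-a'_0a'_d\ne0. \tag{3}$$

One of them has a root off the unit circle. Otherwise both would be products of factors $z+1$ and $z^2-2z\cos\vartheta+1$, up to constants, and hence palindromic. This would give $(a+ia')(a-ia')=z^d$. But $a+ia'$ has nonzero constant and leading coefficients, so it is not a monomial.

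Number the two parity classes of positions separately, as sites $(k,0)$ and $(k,1)$. With suitable origins, the even shifts of $g$ and $h$ are, up to sign,

$$\begin{aligned}g^k(k+j,0)&=a_j,& g^k(k+j,1)&=a'_j,\\ h^k(k+j,0)&=a'_{d-j},& h^k(k+j,1)&=-a_{d-j},\end{aligned}\qquad 0\le j\le d, \tag{4}$$

and zero elsewhere. This form is preserved when the classes are exchanged or the direction of $k$ is reversed. We may therefore assume that the largest modulus $\omega$ of a root of $a$ exceeds $1$. On the periodic image, $k$ is taken modulo $n/2$.

Define $\alpha_i=0$ for $i<0$, $\alpha_0=1$, and

$$\sum_{j=0}^da_{d-j}\alpha_{i-j}=0\qquad(i\ge1). \tag{5}$$

The generating function is $a_d/\sum_ja_{d-j}z^j$, whose radius of convergence is $1/\omega$. The Jordan form of the companion matrix thus gives

$$\|(\alpha_{L-d+1},\dots,\alpha_L)\|\asymp(L+1)^s\omega^L$$

for some integer $s\ge0$. Call $L\ge1$ *good* if $|\alpha_L|\ge c_0(L+1)^s\omega^L$. For a small enough $c_0$, any $d$ consecutive positive integers contain a good one. For good $L$,

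$$\sum_{i\le L}|\alpha_i|\le C|\alpha_L|. \tag{6}$$

*2.3. Links and Strips.* We use the numbering (4) in both directions. By (3), the two end coefficients of $g$ have opposite signs in one class $\varepsilon$. In the vertical direction, put

$$f_m=g^{md},\qquad y_m=(md,\varepsilon),\qquad W_m=\{md,\dots,(m+1)d\}\times\{0,1\}.$$

Then $f_m$ is a unit vector with zero sum, supported in $W_m$. It has opposite signs at $y_m$ and $y_{m+1}$ and vanishes at every other $y_j$. The windows $W_m$ and $W_{m+2}$ are disjoint.

Fix a good $L$. Call column $(0,1)$ the *left* column and column $(L+d,0)$ the *right* column. Stage $m$ joins an input pixel at height $y_m$ to an output pixel at height $y_{m+1}$. It selects some rows of $R$ with vertical factor $f_m$. We require the selected coefficients to vanish and all unused pixels to be zero. The ratio of output to input is the *gain* of the stage. There are two kinds of stage.

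A *link* has both pixels in the left column and selects $g^{-d}\otimes f_m$, or has both in the right column and selects $g^{L+d}\otimes f_m$. Its gain is the positive constant $-f_m(y_m)/f_m(y_{m+1})$.

A *strip* crosses from one side to the other, using the following columns and horizontal factors.

| Direction | Column $i$, $0\le i\le L$ | Row $0$ | Row $i$, $1\le i\le L$ |
|---|---|---|---|
| Left to right | $(d+i,0)$ | $g^0$ or $h^0$ | $g^i$ |
| Right to left | $(L-i,1)$ | $g^L$ or $h^L$ | $h^{L-i}$ |

In each column $i<L$, it uses all pixels of $W_m$, which we call a *bar*. In column $L$, it uses only the output pixel.

Let $x_i$ be the inner product of column $i$ with $f_m$, and let $x_{\rm in}$ be that of the input column. By (4), the rows $i\ge1$ impose the recurrence (5), so $x_i=\alpha_ix_0$. Row $0$ gives

$$\frac{x_0}{x_{\rm in}}=-\frac{a'_0}{a_d}\ \text{ or }\ \frac{a_d}{a'_0}\quad\text{(left to right)},\qquad \frac{x_0}{x_{\rm in}}=-\frac{a_d}{a'_0}\ \text{ or }\ \frac{a'_0}{a_d}\quad\text{(right to left)}. \tag{7}$$

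The two options have opposite signs, so we can choose row $0$ to make the gain positive. The gain is then $\asymp|\alpha_L|$.

*2.4. Chains.* A *chain* is a sequence of stages $m=0,1,\dots$ that starts in the left column and has no two consecutive strips. The output of each stage is the input of the next. Its last stage may be a strip stopped at a good length $L'\le L$, with the output pixel in column $L'$. We use only chains whose selected rows do not wrap around the periodic image.

Let $I$ be the set of pixels used and $J$ the set of rows selected. Each selected row meets $I$ only in the pixels of its own stage. For strips, this holds because their windows are disjoint. For links, it holds because the horizontal factor points outward and meets no bar.

List, in order along the chain, the unit images of the input and output pixels and the copies of $f_m$ on the bars. They form an orthonormal family $\varphi_0,\dots,\varphi_K$ supported in $I$. The restriction to $I$ of the $k$th selected row is $\sum_{j\le k}T_{kj}\varphi_j$, with $T_{kk}\ne0$. Only the first row meets $\varphi_0$.

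Let $\xi$ solve $T\xi=0$ with $\xi_0=1$. Then $\Gamma=\xi_K>0$ is the product of the gains. Set

$$U=\sum_{k=1}^K\xi_k\varphi_k+\sum_{\varphi_k\text{ on a bar}}|\xi_k|\,\mathbf 1_{\text{that bar}}.$$

We have $U\ge0$, because the gains are positive and $|f_m|\le1$. The second sum is orthogonal to every $\varphi_k$, because $f_m$ has zero sum. Thus the rows in $J$ annihilate $\varphi_0+U$.

Let $w_k$ be the last coordinate of the solution of the triangular system with initial value $0$ and right side equal to the $k$th unit vector. Every vector $\zeta$ then satisfies $\zeta_K=\Gamma\zeta_0+\sum_kw_k(T\zeta)_k$, which means that

$$(R^Tw)_I=\varphi_K-\Gamma\varphi_0. \tag{8}$$

Apply (2) with the first pixel removed from $I$. Since $w^TRU=\Gamma$ and $\|(RU)_J\|=|T_{10}|\le1$, we obtain

$$\chi\ge\Gamma. \tag{9}$$

Only rows of the finest level were selected, so (9) holds for every $\ell$.

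## 3. Convergence

We now state the results under the assumptions of Section 2. The proofs are completed in the Appendix.

**Theorem 4.** *If $h$ has Haar type, then $4^{\ell-1}\le\chi\le C4^\ell$ with an absolute constant $C$. Otherwise, $\chi\ge e^{cN}$ for all $n\ge n_0(h)$ and every $\ell$. If the entries of $h$ are algebraic numbers, then $\chi\le e^{CN}$.*

**Theorem 5.** *Every choice of $\rho$ and $Q$ has $\tau(\rho,Q)\ge\chi/(4\sqrt\kappa)$. The choice $Q=0$, $\rho=\chi\sqrt{\lambda_-\lambda_+}$ has $\tau\le54\chi\sqrt\kappa$.*

Together these give the table in Section 1. The halving time is a worst case over initial points and involves the multiplier. The next result concerns the image alone and applies to any prescribed start, such as a uniform image with zero multiplier.

**Theorem 6.** *Fix $\ell$ and a filter that is not of Haar type. There are $c,C,n_0>0$, depending only on $h$ and $\ell$, with the following property. Let $n\ge n_0$, and fix $P,\Sigma,\beta,\rho,Q$ and $(X^0,\mu^0)$. For every $t\ge0$ with $1+\rho t/\lambda_-\le e^{cN}$, there are data $Y,S\ge0$ with $\|b\|\le C\beta\sqrt N$ whose solution $X^*$ satisfies*

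$$\max\{\|X^t-X^*\|,\|X^{t+1}-X^*\|\}\ \ge\ \frac{c\beta}{(\lambda_++\|B\|)\sqrt{1+\rho t/\lambda_-}}.$$

For comparison, Lemma A.3 gives $\sum_{t\ge1}\|X^t-X^*\|^2\le\|Z^0-Z^*\|_*^2/(2\lambda_-)$ for every optimal pair $Z^*$. The best of the first $t$ iterates therefore always has error $O(t^{-1/2})$.

## 4. Examples

*4.1. The Haar Filter.* A filter of Haar type has one entry $1/\sqrt2$ in each parity class. Up to permutations and signs, its transform is the Haar transform on disjoint quadtrees of height $\ell$.

Take a detail row $\psi$ at a root, and child blocks $A_1,A_2$ on which it equals $2^{-\ell}$ and $-2^{-\ell}$, respectively. Choose pixels $j_1\in A_1$ and $j_2\in A_2$. With $m=4^{\ell-1}$, put

$$U=\mathbf 1_{A_1}-\delta_{j_1}+m\delta_{j_2}.$$

Let $I$ be the support of $U$. Let $J$ consist of $\psi$ and all detail rows supported in $A_1$. These rows annihilate $U+\delta_{j_1}$, so $\|(RU)_J\|\le1$. Their span contains

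$$R^Tw=\mathbf 1_{A_1}/m-\delta_{j_1}-2^\ell\psi/m,$$

whose restriction to $I$ is $\delta_{j_2}/m$. Hence $w^TRU=1$, and (2) gives $\chi\ge4^{\ell-1}$.

*4.2. The Four-Tap Daubechies Filter.* Let

$$(h_0,h_1,h_2,h_3)=(1+\sqrt3,\ 3+\sqrt3,\ 3-\sqrt3,\ 1-\sqrt3)/(4\sqrt2).$$

Then $d=1$, $a=(h_1,h_3)$, $a'=(-h_0,-h_2)$, and $\alpha_i=\omega^i$ with $\omega=3+2\sqrt3$. A link has gain $\omega$. By (7), strips in the two directions have gains $(2+\sqrt3)\,\omega^{L+1}$ and $\omega^{L+1}/(2+\sqrt3)$.

The $128\times128$ grid used in [2] has room for $32$ strips with $L=60$, separated by $31$ links. Thus

$$\chi\ge(3+2\sqrt3)^{32\cdot61+31}>10^{1600}.$$

This does not mean that visible errors persist for that many iterations. It means that no linear rate valid for all data has practical content at this resolution.

## 5. Conclusion

Without a nonnegativity constraint, ADMM has the same rate guarantee for all orthonormal wavelets. With it, and apart from factors of $\sqrt\kappa$, the best worst-case halving time is at most linear in the number of pixels for Haar-type filters and exponential for all other finite filters. Solving the image subproblem exactly does not remove this obstruction.

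Our bounds concern worst-case data, a fixed penalty, and the updates of Algorithm 1. They do not address typical clinical data, adaptive penalties, or the convergence of the truncated multiplicative algorithm of [2].

## Appendix

Let $X^*$ solve (1), and put $v^*=b-HX^*$. The Karush-Kuhn-Tucker (KKT) conditions for a multiplier $p^*$ are

$$p^*\in\Pi(v^*),\qquad p^{*T}RX^*=\beta\|RX^*\|_1=v^{*T}X^*.$$

Such a multiplier exists. Every $q\in\Pi(v^*)$ satisfies $v^{*T}X^*\le q^TRX^*\le\beta\|RX^*\|_1$, so $\Pi^*=\Pi(v^*)$ is exactly the set of optimal multipliers.

Let $q^{t+1}$ be the projection of $p^t+\rho RX^t$ onto $\mathcal K$. Then $V^{t+1}$ lies in the normal cone of $\mathcal K$ at $q^{t+1}$, and Algorithm 1 becomes

$$\begin{aligned}q^{t+1}&=p^t+\rho(RX^t-V^{t+1}),\\ p^{t+1}&=q^{t+1}+\rho R(X^{t+1}-X^t),\\ \nu^{t+1}&:=HX^{t+1}-b+R^Tq^{t+1}+B(X^{t+1}-X^t)\ge0,\qquad(\nu^{t+1})^TX^{t+1}=0.\end{aligned}\tag{A.1}$$

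In particular,

$$\|(v^*-R^Tq^{t+1})_+\|\le\|H(X^{t+1}-X^*)\|+\|B(X^{t+1}-X^t)\|. \tag{A.2}$$

The theorems rest on four lemmas.

**Lemma A.1.** *Inequality (2) holds. Moreover, $\chi\le\bar\chi$, where $\bar\chi$ is the largest norm of the inverse of a nonsingular square submatrix of $R$.*

*Proof.* For (2), scale $w$ so that $\|w\|_\infty\le\beta$. Let $p=\beta\operatorname{sgn}(RU)$ outside $J$ and $p=0$ on $J$. Let $v=R^T(p+w)$ on $I$ and $v=\min\{R^Tp,R^T(p+w)\}$ elsewhere. Then $p+w\in\Pi(v)$ and $\|(v-R^Tp)_+\|\le\|(R^Tw)_I\|$.

Every $q\in\Pi(v)$ satisfies $(RU)^T(q-p)\ge w^TRU$. The terms outside $J$ are nonpositive, so $\|q-p\|\ge w^TRU/\|(RU)_J\|$. This proves (2).

For the upper bound, let $\hat p$ be the projection of $p\in\mathcal K$ onto $\Pi(v)$. Then $\hat p-p=RU-z$, where $U\ge0$ is supported on active inequalities and $z$ is normal to $\mathcal K$ at $\hat p$. By Carathéodory's theorem, we may assume that the columns of $R$ and the coordinate vectors used in this representation are linearly independent. The columns used then remain independent after deletion of the rows in the support of $z$. Hence $\|U\|\le\bar\chi\|\hat p-p\|$. Finally,

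$$\|\hat p-p\|^2\le U^TR^T(\hat p-p)=U^T(v-R^Tp)\le\bar\chi\|\hat p-p\|\,\|(v-R^Tp)_+\|.\qquad\square$$

**Lemma A.2.** *For a filter of Haar type, $\bar\chi\le C4^\ell$.*

*Proof.* It suffices to treat one quadtree. Let $R_{J,I}$ be square and nonsingular. The rows in $J$ and the pixels outside $I$ form a basis $\mathcal S$ of linear functionals. Fix an image $x$.

For a node $u$ of height $l$, let $x_u$ be the restriction of $x$ to its block, and let $s_u$ be $2^{-l}$ times its sum. Let $\mathcal S_u$ consist of the members of $\mathcal S$ that are pixels of this block or details at or below $u$. Let $E_u$ be the Euclidean norm of their values at $x$.

The other members of $\mathcal S$ depend on $x_u$ only through $s_u$. Therefore either $\mathcal S_u$ or $\mathcal S_u\cup\{s_u\}$ is a basis on the block. Call $u$ *closed* in the first case and *open* in the second. With $D_l^2=2\cdot4^l-1$, we prove by induction that

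$$\begin{aligned}\text{closed:}\quad&|s_u|\le D_lE_u,\quad\|x_u\|\le K_lE_u;\\ \text{open:}\quad&\|x_u\|\le2^l|s_u|+K_lE_u,\end{aligned}$$

where $K_l=O(4^l)$. Pixels satisfy this with $K_0=1$.

Let $y\in\mathbb R^4$ list the values $s$ of the children of $u$. Then $s_u$ and the three details at $u$ form the vector $Oy$, where $O$ is orthogonal with entries $\pm1/2$. We use the following fact:

> If at least three of the eight entries of $(z,Oz)$ vanish, then all nonzero entries of $Oz$ have the same modulus.

This is immediate if $z$ or $Oz$ has three zeros. Otherwise one of them has exactly two nonzero entries, and a zero in the other forces these two to have equal modulus. The fact follows in either case. In particular, if such an $Oz$ has an entry equal to $1$, then $\|z\|\le2$.

Consider the following functionals of $y$: the entries at closed children, the details at $u$ that lie in $\mathcal S$, and $s_u$ if $u$ is open. Counting the members of $\mathcal S_u$ shows that there are four. They are independent, since a vector $y$ in their common kernel extends to an image on the block that annihilates its basis. There are only finitely many such systems, so their inverses have norm at most an absolute constant $C_0$.

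If $u$ is open, let $z$ be the vector on which $s_u$ equals $1$ and the other three functionals vanish. The fact gives $\|z\|\le2$, so

$$\|y\|\le2|s_u|+C_0D_{l-1}E_u.$$

If $u$ is closed, then $\|y\|\le C_0D_{l-1}E_u$. In this case, expand $s_u$ in the four functionals. It equals $z^Ty$, with $z$ supported on the closed children, plus a combination of the selected details. The pair $(z,Oz)$ has at least three zeros, and the first entry of $Oz$ is $1$. Hence $\|z\|\le2$, and the coefficients of the details have modulus at most $1$. It follows that

$$|s_u|\le(4D_{l-1}^2+3)^{1/2}E_u=D_lE_u.$$

In both cases, $\|x_u\|\le2^{l-1}\|y\|+K_{l-1}E_u$. We may therefore take $K_l=K_{l-1}+2^{l-1}C_0D_{l-1}=O(4^l)$. The root is open only if its functional $s_u$ belongs to $\mathcal S$. For $x$ supported in $I$, we conclude that $\|x\|\le(2^\ell+K_\ell)\|(Rx)_J\|$. $\square$

**Lemma A.3.** *Let $\Delta$ denote differences between two runs that may have different initial points and different vectors $b$. Then*

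$$\|\Delta Z^{t+1}\|_*^2+2\|\Delta X^{t+1}\|_H^2\le\|\Delta Z^t\|_*^2+2\Delta b^T\Delta X^{t+1}.$$

*Proof.* Write $x,x_+,\pi,\pi_+,k$ for the differences of $X^t,X^{t+1},p^t,p^{t+1},q^{t+1}$. Monotonicity of normal cones gives $x_+^T\Delta\nu^{t+1}\le0$ and $k^T\Delta V^{t+1}\ge0$. Since $\Delta V^{t+1}=Rx_+-(\pi_+-\pi)/\rho$, we obtain

$$\|x_+\|_H^2+x_+^TB(x_+-x)+k^T(\pi_+-\pi)/\rho\le\Delta b^Tx_+.$$

Now use the identities

$$\begin{aligned}2x_+^TB(x_+-x)&=\|x_+\|_B^2-\|x\|_B^2+\|x_+-x\|_B^2,\\ 2k^T(\pi_+-\pi)&=\|\pi_+\|^2-\|\pi\|^2+\|k-\pi\|^2-\|k-\pi_+\|^2,\end{aligned}$$

together with $\|k-\pi_+\|^2/\rho=\rho\|R(x_+-x)\|^2\le\|x_+-x\|_B^2$. $\square$

**Lemma A.4.** *With $\theta=\lambda_+\chi^2/\rho$ and $\gamma=\|B\|/\lambda_-$,*

$$\max\Big\{\frac{\lambda_-\chi^2}{8\rho},\ \frac{\|B\|}{2\lambda_+}\Big\}\le\tau\le8+32\theta+14\gamma.$$

*Proof.* Put $x_t=X^{t+1}-X^t$ and $\pi_t=p^{t+1}-p^t$. Comparison with a stationary run in Lemma A.3 gives $X^t\to X^*$. Comparison with the shifted run shows that $r_t$ is nonincreasing and that

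$$\sum_{t\ge1}\|x_t\|_B^2\le\gamma r_0^2/2. \tag{A.3}$$

(1) *Error bound.* Let $p^*$ be the projection of $q^1$ onto $\Pi^*$. Put $\delta=\|q^1-p^*\|/\sqrt\rho$ and $e=X^1-X^*$. By (A.2),

$$\delta\le\sqrt\theta\,(\|e\|_H+\sqrt\gamma\,r_0).$$

We have $Re=V^1-RX^*+\pi_0/\rho$. Monotonicity of the two normal cones therefore gives

$$\|e\|_H^2\le(p^*-q^1)^TRe-e^TBx_0\le\delta r_0+\sqrt\gamma\,\|e\|_Hr_0.$$

Thus $\|e\|_H^2\le2\delta r_0+\gamma r_0^2$, and so $\delta^2\le4\theta r_0(\delta+\gamma r_0)$. It follows that

$$\delta\le(4\theta+\gamma)r_0. \tag{A.4}$$

The same bound holds at every later iteration.

(2) *Upper bound.* Put $\mathcal L_t=F(X^t)+(q^t)^TRX^t$. For $t\ge1$, let $k=q^{t+1}-q^t$. By (A.1),

$$k=\rho(RX^t+Rx_{t-1}-V^{t+1}),\qquad\pi_t=k+\rho R(x_t-x_{t-1}).$$

Since $k^TV^{t+1}\ge0$, we have $k^TRX^{t+1}\ge k^T\pi_t/\rho$. Convexity of $F$ and $(\nu^t)^Tx_t\ge0$ give

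$$F(X^{t+1})-F(X^t)+(q^t)^TRx_t\ge-x_{t-1}^TBx_t.$$

Add these two inequalities, and use $2k^T\pi_t\ge\|\pi_t\|^2-\rho\|x_t-x_{t-1}\|_B^2$. The result is

$$2(\mathcal L_{t+1}-\mathcal L_t)\ge r_t^2-2\|x_t\|_B^2-\|x_{t-1}\|_B^2. \tag{A.5}$$

Let $\mathcal L^*$ be the optimal value of (1). Then $\limsup\mathcal L_t\le\mathcal L^*$, and

$$\mathcal L^*-\mathcal L_1\le(p^*-q^1)^TRX^1\le(p^*-q^1)^T\pi_0/\rho\le\delta r_0.$$

Summing (A.5) and using (A.3) and (A.4) yields

$$(T+1)r_T^2\le\sum_{t\ge0}r_t^2\le\Big(2+8\theta+\frac72\gamma\Big)r_0^2.$$

As the initial point is arbitrary, this proves the upper bound. It also follows that $p^t$ converges, and by (A.4) its limit lies in $\Pi^*$. Hence

$$\operatorname{dist}(p^0,\Pi^*)\le\sqrt\rho\sum_{t\ge0}r_t\le2\tau\sqrt\rho\,r_0. \tag{A.6}$$

(3) *First lower bound.* Let $0<\chi'<\chi$. Choose $v$ and $p\in\mathcal K$ with

$$D=\operatorname{dist}(p,\Pi(v))>\chi'\|(v-R^Tp)_+\|.$$

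Take $b=v$, so that $X^*=0$ and $\Pi^*=\Pi(v)$. The convex function

$$\Psi(q)=\max_{X\ge0}\Big\{(v-R^Tq)^TX-\tfrac12\|X\|_H^2\Big\}$$

has gradient $-RX(q)$, where $X(q)$ is the maximizer. It satisfies $0\le\Psi(q)\le\|(v-R^Tq)_+\|^2/(2\lambda_-)$.

Put $T=\lambda_-\chi'^2/(4\rho)$. Let $p^0$ minimize $\Psi(q)+\|q-p\|^2/(2\rho T)$ over $\mathcal K$, and let $X^0=X(p^0)$. Comparison with $q=p$ gives $\|p^0-p\|\le D/2$.

By optimality, $p^0$ is the projection of $p^0+\rho RX^0-(p^0-p)/T$ onto $\mathcal K$. Hence $k=q^1-p^0$ has norm at most $D/(2T)$. The optimality conditions of $X^0$ and $X^1$ give $\|x_0\|_B^2\le-k^TRx_0$. Therefore

$$r_0^2=\|x_0\|_B^2+\|k+\rho Rx_0\|^2/\rho\le\|k\|^2/\rho.$$

Now (A.6) gives $D/2\le\tau D/T$. Let $\chi'\to\chi$.

(4) *Second lower bound.* Choose $X^*>0$ such that $RX^*$ has no zero entry. Put $p^*=\beta\operatorname{sgn}(RX^*)$ and $b=HX^*+R^Tp^*$. There is a nonzero vector $e$ with $Be=\gamma'He$ and $\gamma'\ge\|B\|/\lambda_+$.

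If $e$ is small, then by (A.1) the run from $(X^*+e,p^*)$ has $q^t=p^*$ and

$$X^t=X^*+\Big(\frac{\gamma'}{1+\gamma'}\Big)^te.$$

For $t\ge1$, the step lengths are positive and decay with the same ratio. Bernoulli's inequality gives $\tau\ge(1+\gamma')/2$. $\square$

*Proof of Theorem 4.* The Haar case follows from Section 4.1 and Lemmas A.1 and A.2.

For any other filter and large $n$, take a good $L$ between $n/10$ and $n/8$. There is room for at least $cn$ strips separated by links. Each strip and link together have gain at least $c\,\omega^L$. By (9), $\chi\ge e^{cN}$ after decreasing $c$.

Now let $h$ be algebraic. The singular values of any submatrix of $R$ are at most $1$. Thus $\bar\chi$ is at most the reciprocal of the smallest modulus of a nonzero minor.

Choose a positive integer $m$ such that every $mh_j$ is an algebraic integer. A row of level $l$, multiplied by $m^{2l}$, has algebraic integer entries. Each of its conjugates has $1$-norm at most $C^l$. The levels of all rows sum to at most $\sum_{l\ge1}4^{1-l}N=4N/3$.

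A nonzero minor of the scaled matrix is therefore an algebraic integer in a fixed number field, with all conjugates bounded by $C^{4N/3}$. The product of its conjugates has modulus at least $1$. Undoing the scaling, every nonzero minor of $R$ has modulus at least $e^{-CN}$. $\square$

*Proof of Theorem 5.* Since $\|B\|\ge\rho$, the geometric mean of the two lower bounds in Lemma A.4 is at least $\chi/(4\sqrt\kappa)$. The stated parameters give $\theta=\gamma=\chi\sqrt\kappa$. Also $\chi\ge1$: apply Definition 3 with $p=0$ and any $v$ with $\Pi(v)\ne\emptyset$ and $v_+\ne0$, and use $\|R\|=1$. Hence $\tau\le8+46\chi\sqrt\kappa\le54\chi\sqrt\kappa$. $\square$

*Proof of Theorem 6.* Constants may now depend on $h$ and $\ell$. We construct two data sets that are close to each other but require distant multipliers.

(1) *Chains of prescribed gain.* The vertical index $k$ varies by at most a constant $D_0$ on the support of any row of $R$. Consider chains that begin with $D_0+1$ links, continue with strips separated by links, and end with a possibly shortened strip. Take a good $L$ between $n/10$ and $n/8$, and keep the vertical index below $n/8$.

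When these chains are ordered by length, consecutive gains differ by bounded factors. The first gain is $\asymp1$, and the last is at least $e^{c_1N}$. For every $\Lambda\in[1,e^{c_1N}]$, some chain therefore has $\Gamma\asymp\Lambda$.

For large $n$, each link and full strip together have gain at least $2$. By (6) and a geometric sum, $\|U\|\le C\Gamma$. Also, every stage input is at least $c$.

A unit right side in row $i$ of a strip of length $L'$ changes its output by at most $C|\alpha_{L'-i}|\le C|\alpha_{L'}|$. For a link, the change is a constant. In both cases it is at most $C$ times the gain of the stage. Multiplying by the later gains bounds $|w_k|$ by $C\Gamma$ divided by the input of the stage. Thus $\|w\|_\infty\le C\Gamma$.

Build a second chain from the same pixel $\varphi_0$ in the opposite vertical direction, using stages $m=-1,-2,\dots$. This only exchanges the roles of $y_m$ and $y_{m+1}$, so it gives $U',w'$ and $\Gamma'\asymp\Lambda$ with the same bounds. The selected rows of each chain meet the other chain only at $\varphi_0$.

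Let $I$ now contain the pixels of both chains, and set

$$\bar X=\varphi_0+U+U',\qquad\bar w=w/\Gamma-w'/\Gamma',\qquad\bar J=\{i:(R\bar X)_i=0\}.$$

Then $\bar w$ is supported in $\bar J$. The terms in $\varphi_0$ cancel in (8), and so

$$\|\bar X\|\le C\Lambda,\qquad\|\bar w\|_\infty\le C_1,\qquad\|(R^T\bar w)_I\|\le C/\Lambda,\qquad\bar w^TRU=1. \tag{A.7}$$

(2) *Control of the other rows.* If a row does not meet the supports of both $U$ and $\varphi_0+U'$, then $(RU)_i$ equals $(R\bar X)_i$ or $0$. A row that meets both supports meets $I$ only in pixels of the initial links. There are boundedly many such rows, and their values on $U$ and $\bar X$ do not depend on $n$, $L$, or $\Lambda$.

Hence there is a constant $\eta\in(0,1]$ such that

$$\eta|(RU)_i|\le|(R\bar X)_i|\qquad(i\notin\bar J). \tag{A.8}$$

For the same reason, the vector $\psi$ that equals $RU$ on $\bar J$ and zero elsewhere has $\|\psi\|\le C$.

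(3) *The two data sets.* Put

$$p^\pm=\beta\big(\operatorname{sgn}(R\bar X)\pm\bar w/C_1\big)\in\mathcal K.$$

Let $v^\pm=R^Tp^\pm$ on $I$, and let $v^\pm=\min\{R^Tp^+,R^Tp^-\}$ elsewhere. Define

$$X^*=\frac{\beta\bar X}{\lambda_+\Lambda},\qquad b^\pm=HX^*+v^\pm.$$

The pair $(X^*,p^\pm)$ satisfies the KKT conditions for $b^\pm$. By (A.7),

$$\|b^\pm\|\le C\beta\sqrt N,\qquad\|b^+-b^-\|\le C\beta/\Lambda,\qquad\psi^T(p^+-p^-)=2\beta/C_1.$$

For $s=\pm1$, the image $A=\bar X+s\eta U$ is nonnegative and supported in $I$. For any $q\in\mathcal K$, (A.8) gives

$$A^T(v^\pm-R^Tq)=(RA)^T(p^\pm-q)\ge s\eta\,\psi^T(p^\pm-q).$$

Since $\|A\|\le C\Lambda$, we conclude that

$$|\psi^T(p^\pm-q)|\le C\Lambda\,\|(v^\pm-R^Tq)_+\|. \tag{A.9}$$

(4) *Comparison of the runs.* Run both instances from the given initial point. By Lemma A.3, each iteration increases $\|\Delta Z\|_*^2$ by at most $\|\Delta b\|^2/(2\lambda_-)$. Projection is nonexpansive, so

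$$\|\Delta q^{t+1}\|\le\sqrt{2\rho}\,\|\Delta Z^t\|_*\le\frac{C\beta}{\Lambda}\sqrt{\rho t/\lambda_-}.$$

Choose $\Lambda=C_2\sqrt{1+\rho t/\lambda_-}$, with $C_2\ge1$ so large that $|\psi^T\Delta q^{t+1}|\le\beta/C_1$. For suitable $c$ and $n_0$, the hypothesis on $t$ ensures that $\Lambda\le e^{c_1N}$.

At least one of the two runs then has $|\psi^T(p^\pm-q^{t+1})|\ge\beta/(2C_1)$. For this run, (A.9) and (A.2) give

$$\frac{c\beta}{\Lambda}\le(\lambda_++2\|B\|)\max\{\|X^t-X^*\|,\|X^{t+1}-X^*\|\}.\qquad\square$$
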